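\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Consistency Proof for Bayes Adaptive\\ Monte Carlo Tree Search in Continuous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo Tree Search with double progressive widening makes planning possible when states and actions are continuous. Chen et al.\ use it for Bayes-adaptive offline reinforcement learning. Their main theorem says that the value estimate of their planner, Continuous BAMCP, approaches the optimal value at a polynomial rate, up to the discounted error of the leaf values. However, the proof carries probability estimates and tuned exponents through every layer of the tree, and it imports several steps from earlier work. In this paper, we give a short, self-contained proof. One union bound shows that the samples in the tree are well behaved, and a deterministic induction does the rest. The only outside result used is Hoeffding's inequality, and the exponents need no tuning. Like the original proof, ours concerns a polynomial exploration bonus and gives a stretched-exponential failure probability. Two counterexamples show that the theorem is false with the logarithmic bonus, and false with a purely exponential failure probability.
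\end{abstract}

\section{Introduction}

An agent that learns a world model from a fixed dataset remains uncertain about its environment. A Bayes Adaptive Markov Decision Process (BAMDP) \citep{duff} expresses this uncertainty as a belief that is part of the state. \citet{chen} add a pessimistic reward penalty and plan in the resulting P-BAMDP with a tree search called Continuous BAMCP. Their Theorem 4.1 bounds the error at the root, after $E$ simulations of depth $D$, by $C_0E^{-\gamma_0}+\gamma^{D}\epsilon_V$. Here, $\gamma$ is the discount factor and $\epsilon_V$ is the error of the value function used at the leaves.

Their proof follows \citet{auger}, and its length has three sources: (1) each layer has its own probability estimate, stated in terms of a random visit count; (2) a near-optimal action has to be shown to receive many visits; and (3) at each layer, several error terms are balanced by choosing the exponents of the algorithm. We avoid these as follows: (1) we draw all samples in advance and impose one event on them, which does not refer to the planner's choices; (2) we show that the bonus eventually covers the error of a near-optimal action, however rarely it has been visited; and (3) we fix the target accuracy and track only the number of visits needed to reach it, which grows by a fixed power per layer. \textbf{After the first lemma, the induction is entirely deterministic.}

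The contributions of this paper are: (1) a short and complete proof of the consistency theorem, with the same hypotheses and the same bias $\gamma^D\epsilon_V$; (2) as a by-product, its extension to untuned exponents and arbitrary tie-breaking; and (3) two counterexamples that settle how the original statement must be read.

\section{Background}\label{sec:back}

A P-BAMDP is an MDP whose states $z$ consist of a physical state and a belief over world models. Taking action $a$ at $z$ produces a pair $(r,z')\sim P(\cdot\mid z,a)$, where $r$ is the penalized reward and $z'$ contains the updated belief. As in \citet[Appendix B.1]{chen}, the kernel $P$ is fixed, the planner samples from it, and $r$ is bounded. Nothing else about beliefs or penalties will be needed. For $\gamma\in[0,1)$, the optimal values of a state $z$ and of a pair $w=(z,a)$ satisfy
\begin{equation}\label{eq:bellman}
V^*(z)=\sup_a V^*(z,a),\qquad V^*(w)=\mathbb{E}_{(r,z')\sim P(\cdot\mid w)}\big[r+\gamma V^*(z')\big].
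\end{equation}
The planner is given a policy $\pi$ and a value function $V$, subject to the two hypotheses of \citet{chen}.

\begin{assumption}[\textbf{Regularity}]\label{as:reg}
There are $\theta>0$ and $p>1$ such that, for all $z$ and $\Delta>0$, an action $a\sim\pi(\cdot\mid z)$ satisfies $V^*(z,a)\ge V^*(z)-\Delta$ with probability at least $\min(1,\theta\Delta^p)$.
\end{assumption}

\begin{assumption}[\textbf{Leaf error}]\label{as:leaf}
$V$ is bounded, and $|V(z)-V^*(z)|\le\epsilon_V$ for all $z$.
\end{assumption}

\section{Related Works}

\textbf{Tree search with progressive widening:} Double progressive widening is due to \citet{couetoux}. The closest work to ours is the consistency proof of \citet{auger} for Polynomial Upper Confidence Trees, which \citet{chen} adapt to learned leaf values. We keep their induction over alternating layers, and their idea of comparing the score of an action selected late with that of a near-optimal action. \textbf{We do not need their lower bounds on visit counts or their schedule of exponents.}

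\textbf{Polynomial exploration:} The logarithmic bonus of UCT \citep{kocsis} can explore trees very slowly \citep{coquelin}. \citet{shah} show that a polynomial bonus can dominate the non-stationary error of a subtree. They obtain a bound of the same form as above for finitely many actions, by propagating concentration inequalities from layer to layer. Analyses in this line cover continuous actions through hierarchical partitions \citep{mao,dam}, and continuous observations with finitely many actions \citep{kong}. These results concern different planners.

\textbf{Standard devices:} A union bound over a sampled look-ahead tree underlies sparse sampling \citep{kearns}. Drawing samples in advance and arguing by optimism on a good event are standard for bandits \citep{auer,lattimore}. Our contribution is a deterministic invariant that lets these devices pass through a growing search tree.

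\section{Methodology}

Section \ref{sec:alg} describes the planner, Section \ref{sec:thm} states the theorem, and Section \ref{sec:idea} explains the proof.

\subsection{Continuous BAMCP}\label{sec:alg}

The search tree alternates between decision nodes $z$ and random nodes $w=(z,a)$. The decision nodes reached after $D=d_{\max}\ge1$ transitions are the leaves. Each visit to a node produces a return. We write $n(x)$ for the number of completed visits to $x$, and $\hat V(x)$ for the mean of their returns. A visit to a node with $t$ earlier visits and $K$ children proceeds as follows.

\begin{itemize}
\item \textbf{Leaf $z$:} return $V(z)$.
\item \textbf{Other decision node $z$:} if $K\le t^\alpha$, \emph{widen}, that is, draw $a\sim\pi(\cdot\mid z)$ and select the new child $(z,a)$. Otherwise, select a child $w$ that maximizes the score
\begin{equation}\label{eq:score}
\hat V(w)+c\sqrt{t^{e}/n(w)}.
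\end{equation}
Visit the selected child and pass on its return.
\item \textbf{Random node $w$:} if $K\le t^\beta$, widen by drawing $(r,z')\sim P(\cdot\mid w)$ and selecting the new child $z'$, which is stored with $r$. Otherwise, select a least visited child. Visit the selected child, obtain its return $R$, and return $r+\gamma R$ with that child's stored reward.
\end{itemize}

There is one exception. During the first visit to a decision node, the random node below it takes $R=V(z')$ without visiting $z'$. We call this visit to the random node \emph{truncated}; each random node has at most one. Every draw creates a separate child. The planner visits the root $z_0$ exactly $E$ times and outputs $\hat V(z_0)$, which equals the quantity $v_{\mathrm{ret}}$ of \citet{chen}.

\subsection{The Consistency Guarantee}\label{sec:thm}

A property holds \emph{exponentially surely in $E$} if there are $C,h,\eta>0$ such that, for every $E\ge1$, it fails with probability at most $C\exp(-hE^\eta)$ \citep{auger}. The following theorem is proved in Appendix \ref{app:proof}.

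\begin{theorem}\label{thm}
Suppose Assumptions \ref{as:reg} and \ref{as:leaf} hold. Let $c>0$, and let $\alpha,\beta,e\in(0,1)$ be exponents, possibly depending on the depth, with $\alpha+e<1$ at every depth. The value $\beta=1$ is also allowed just above the leaves. Then there are $C_0,\gamma_0>0$ such that, however ties are broken,
\[
\big|\hat V(z_0)-V^*(z_0)\big|\le C_0E^{-\gamma_0}+\gamma^{D}\epsilon_V
\qquad\text{exponentially surely in }E.
\]
\end{theorem}

The exponents chosen in the proof of \citet{chen} have $\alpha<1/4$ and $e<1/2$, so they are included. On two points, the text of that paper differs from its own proof, and we follow the proof. First, its definition of ``exponentially sure'' omits $\eta$, although its base step already yields $\eta=1/3$. Second, its implementation uses a logarithmic bonus, whereas its proof uses Eq.~(\ref{eq:score}). \textbf{The theorem is false under either of these other readings}, as shown in Section \ref{sec:eval}.

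\subsection{The Key Role of a Fixed Accuracy}\label{sec:idea}

We show that the first $n$ returns of every node have total error at most $\epsilon n+M$, simultaneously for all $n$. The slope $\epsilon$ is the long-run error, and $M$ pays for the early visits. If the children of a node obey such a bound, then so does the node, with a slightly larger slope and a remainder of the form $\mathrm{poly}(M)\,n^{1-\kappa}$, where $\kappa>0$. This remainder is negligible after $\mathrm{poly}(M)$ visits. Hence each layer replaces $M$ by a fixed power of $M$, and it suffices to start from a small enough power of $E$.

\section{Evaluation}\label{sec:eval}

\textbf{Comparison of the proofs:} Table \ref{tab} lists what each argument requires.

\begin{table}[h]
\centering\small
\caption{Ingredients of the two consistency proofs.}\label{tab}
\vspace{.05in}
\begin{tabular}{lll}
\toprule
 & \citet{chen}, after \citet{auger} & This paper\\
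\midrule
Probability estimates & at every layer & one union bound\\
Lower bounds on visit counts & imported lemmas & none\\
Children of a decision node & two classes, then three categories & one two-sided bound\\
Exponents $\alpha,\beta,e$ & tuned recursively & any with $\alpha+e<1$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Necessity of the conventions:} The next two results are proved in Appendix \ref{app:counter}.

\begin{proposition}\label{prop:eta}
Let $D\ge1$ and $p>1$, and let $\alpha$ be the widening exponent at the root. There is an instance satisfying both assumptions, with this $p$ and $\epsilon_V=0$, such that for any bonus and all $\Delta\in(0,1)$,
\[
\Pr\big(|\hat V(z_0)-V^*(z_0)|>\Delta\big)\ge(1-\Delta^p)^{2E^\alpha}.
\]
\end{proposition}

Taking $\Delta=1/2$ forces $\eta\le\alpha<1$. Taking $\Delta^p=1/(4E^\alpha)$ makes the right side at least $1/2$, which forces $\gamma_0\le\alpha/p$. The original theorem leaves $\gamma_0$ unspecified. The recursions in its proof lead to $\gamma_0=1/(10D)$, and this value therefore cannot hold for all $p$.

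\begin{proposition}\label{prop:log}
Let $D=2$, $\alpha,\beta,\gamma\in(0,1)$ and $c>0$, and replace $t^e$ by $\log t$ in Eq.~(\ref{eq:score}). There is an instance satisfying both assumptions, with $\epsilon_V=0$, such that for all large $E$ and $k=\lceil(\log E)^{3/\beta}\rceil$,
\[
\Pr\big(|\hat V(z_0)-V^*(z_0)|\ge 1/(2k)\big)\ge 2^{-k-2}.
\]
\end{proposition}

Since $k$ grows more slowly than every power of $E$, no choice of $C_0,\gamma_0,C,h,\eta$ makes the theorem true for the logarithmic bonus.

\section{Conclusion}

The consistency of Continuous BAMCP follows from one union bound and one deterministic estimate for each kind of node. The argument applies to any MDP with bounded rewards that meets the two assumptions. We have not optimized $\gamma_0$, and the value we obtain decreases at least geometrically with the depth. We leave its best dependence on the depth open.

\appendix

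\section{Consistency Proof}\label{app:proof}

This appendix proves Theorem \ref{thm}. Section \ref{app:pre} constructs the good event, Sections \ref{app:base}--\ref{app:dec} carry out the induction, and Section \ref{app:end} chooses its one free parameter.

\subsection{Preamble and Definitions}\label{app:pre}

\paragraph{Constants} Dividing the rewards, $V$ and $c$ by a common positive constant does not affect the planner's choices. It rescales all values and $\epsilon_V$, and it changes only $\theta$ in Assumption \ref{as:reg}. We may therefore assume $|r|\le(1-\gamma)/2$ and $|V|\le1/2$, so that all returns and optimal values lie in $[-1/2,1/2]$. We may also decrease $\theta$ so that $\theta\le1$.

Let $\kappa\in(0,1/2]$ be the minimum, over all depths, of
\[
\alpha,\qquad e/2,\qquad (1-\alpha-e)/2,\qquad \beta,\qquad 1-\beta,
\]
omitting $1-\beta$ for a layer with $\beta=1$. Outside such a layer, the widening rule shows that a node with $n\ge1$ visits has
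\begin{equation}\label{eq:K}
K\le n^{1-\kappa}+1\le 2n^{1-\kappa}
\end{equation}
children. Fix an integer $m$ with $\max(7,c,1/c)\le m\le E$, and put
\[
\delta=m^{-1/(2p)}\ge 1/m,\qquad q=3/\kappa^2 .
\]

\paragraph{The good event} Before the search, and working down from the root, give every non-leaf node a list of $E$ children drawn independently from $\pi$ or $P$. When the planner widens a node for the $i$th time, let it take the $i$th child on the list. This does not change the law of the search. For a random node $w$ with list $(r_i,z_i)_{i\le E}$, define
\[
\xi_i=r_i+\gamma V^*(z_i)-V^*(w).
\]

\begin{lemma}\label{lem:good}
With probability at least $1-2E^{2D+1}\exp(-\theta\sqrt m)$, both of the following hold.
\begin{itemize}
\item[(G1)] Every non-leaf decision node $z$ has, among its first $m$ children, a child $w_*$ with $V^*(w_*)\ge V^*(z)-\delta$.
\item[(G2)] At every random node, $|\xi_1+\dots+\xi_k|\le\delta k+m$ for all $k\le E$.
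\end{itemize}
\end{lemma}

\begin{proof}
Fix a position in the pre-drawn tree and condition on the path to it. By Assumption \ref{as:reg}, (G1) fails there with probability at most $(1-\theta\delta^p)^m\le\exp(-\theta\sqrt m)$.

At a random node, the $\xi_i$ are independent, are centered by Eq.~(\ref{eq:bellman}), and lie in an interval of length one. For such variables, $\Pr(|\xi_1+\dots+\xi_k|>u)\le2\exp(-2u^2/k)$ for all $u>0$ \citep{hoeffding}. Since $(\delta k+m)^2\ge4\delta km$ and $\delta m\ge\sqrt m$, (G2) fails there with probability at most $2E\exp(-8\sqrt m)$. Now sum over the at most $E^{2D}$ non-leaf positions.
\end{proof}

From here on, we fix lists satisfying (G1) and (G2), and any run of the planner on them.

\begin{definition}[\textbf{Induction property}]
Let $S_x(n)$ be the sum of the first $n$ returns of a node $x$, minus $nV^*(x)$. The node is \emph{$(\epsilon,M)$-accurate} if $|S_x(n)|\le\epsilon n+M$ for every $n$ up to its final visit count.
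\end{definition}

Both inductive steps end with the same observation.

\begin{lemma}\label{lem:absorb}
Let $\epsilon\ge0$ and $M\ge m$. If $|S_x(n)|\le(\epsilon+\delta)n+7M^{2/\kappa}n^{1-\kappa}$ for every $n\ge1$ up to the final visit count of $x$, then $x$ is $(\epsilon+2\delta,M^q)$-accurate.
\end{lemma}

\begin{proof}
If $n\le M^q$, then $|S_x(n)|\le n\le M^q$. Otherwise, $7M^{2/\kappa}n^{-\kappa}\le7M^{-1/\kappa}\le7/m^2\le\delta$.
\end{proof}

\subsection{Base Step}\label{app:base}

Every leaf is $(\epsilon_V,m)$-accurate by Assumption \ref{as:leaf}. If $\beta=1$ just above the leaves, then every visit to a random node $w$ in that layer widens. Its $i$th return is $r_i+\gamma V(z_i)$, so (G2) shows directly that $w$ is $(\gamma\epsilon_V+\delta,m)$-accurate.

\subsection{Inductive Step: From Decision to Random Nodes}\label{app:rand}

\begin{lemma}\label{lem:rand}
Let $w$ be a random node with $\beta<1$ whose children are all $(\epsilon,M)$-accurate, where $\epsilon\ge0$ and $M\ge m$. Then $w$ is $(\gamma\epsilon+2\delta,M^q)$-accurate.
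\end{lemma}

\begin{proof}
After $n\ge1$ visits to $w$, let $n_1,\dots,n_K$ be the visit counts of its children, in order of creation. A truncated visit contributes at most $1$ to $|S_w(n)|$, so
\begin{equation}\label{eq:split}
|S_w(n)|\le 1+\Big|\sum_i\big(n_i\xi_i+\gamma S_{z_i}(n_i)\big)\Big|\le 1+\gamma\epsilon n+MK+\Big|\sum_in_i\xi_i\Big|.
\end{equation}
The counts satisfy
\begin{equation}\label{eq:counts}
n_i\le n_j+1\quad\text{for } j<i,\qquad\qquad n_i\le n^{1-\beta}+1 .
\end{equation}
This is clear if $n_i\le1$. Otherwise, the latest visit to $z_i$ selected it as a least visited child, after $t<n$ visits to $w$. At that moment there were more than $t^\beta$ children, including every $z_j$ with $j<i$, and each had at least $n_i-1$ visits. Thus $n_j\ge n_i-1$ and $(n_i-1)t^\beta\le t$, which proves Eq.~(\ref{eq:counts}).

The sequence $\bar n_i=\min_{j\le i}n_j$ is non-increasing and differs from $n_i$ by at most $1$. For each $\ell$, the set $\{i:\bar n_i\ge\ell\}$ is an initial segment, so (G2) applies to it. Hence
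\[
\Big|\sum_in_i\xi_i\Big|\le K+\sum_{\ell=1}^{n_1}\Big|\sum_{i:\,\bar n_i\ge\ell}\xi_i\Big|\le K+\delta\sum_i\bar n_i+mn_1\le K+\delta n+mn_1 .
\]
By Eqs.~(\ref{eq:K}) and (\ref{eq:counts}), $K$ and $n_1$ are at most $2n^{1-\kappa}$. So Eq.~(\ref{eq:split}) gives $|S_w(n)|\le(\gamma\epsilon+\delta)n+7Mn^{1-\kappa}$, and Lemma \ref{lem:absorb} applies.
\end{proof}

\subsection{Inductive Step: From Random to Decision Nodes}\label{app:dec}

\begin{lemma}\label{lem:dec}
Let $z$ be a non-leaf decision node whose children are all $(\epsilon,M)$-accurate, where $\epsilon\ge0$ and $M\ge m$. Then $z$ is $(\epsilon+2\delta,M^q)$-accurate.
\end{lemma}

\begin{proof}
Put $v=V^*(z)$ and $T=M^{2/\kappa}$. Consider a non-widening visit to $z$ that follows $t\ge T$ earlier visits. There are more than $t^\alpha\ge m$ children, so the child $w_*$ of (G1) is present, with some number $k\ge1$ of visits. Since $ct^{e/2}\ge cM^2\ge M$, its score is at least
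\begin{equation}\label{eq:opt}
v-\delta-\epsilon-\frac Mk+\frac{M}{\sqrt k}\ \ge\ v-\delta-\epsilon .
\end{equation}
The selected child therefore also has score at least $v-\delta-\epsilon$.

After $n\ge1$ visits to $z$, let its children $w_1,\dots,w_K$ have visit counts $n_1,\dots,n_K$. Let $U_i$ be the sum of the returns of $w_i$ minus $n_iv$, so that $S_z(n)=\sum_iU_i$. We claim that
\begin{equation}\label{eq:child}
-(\epsilon+\delta)n_i-c\sqrt{n^en_i}-(T+1)\ \le\ U_i\ \le\ \epsilon n_i+M .
\end{equation}
The upper bound holds because $V^*(w_i)\le v$, so $U_i\le S_{w_i}(n_i)$. The lower bound is clear if $n_i\le T+1$, because $U_i\ge-n_i$. Otherwise, the latest selection of $w_i$ was non-widening and followed $t$ visits to $z$, where $T\le n_i-1\le t<n$. By Eq.~(\ref{eq:opt}), the first $n_i-1$ returns of $w_i$ have mean at least $v-\delta-\epsilon-c\sqrt{n^e/(n_i-1)}$. Its last return is at least $v-1$, and Eq.~(\ref{eq:child}) follows.

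Now sum over $i$. By Cauchy--Schwarz and $K\le2n^\alpha$, we have $\sum_i\sqrt{n^en_i}\le\sqrt{n^{1+e}K}\le2n^{1-\kappa}$. Since $1$, $c$ and $M$ are at most $T$, Eq.~(\ref{eq:K}) gives
\[
|S_z(n)|\le(\epsilon+\delta)n+2cn^{1-\kappa}+(T+1)K\le(\epsilon+\delta)n+6Tn^{1-\kappa},
\]
and Lemma \ref{lem:absorb} applies.
\end{proof}

\subsection{Conclusion of the Proof}\label{app:end}

By the base step and Lemmas \ref{lem:rand} and \ref{lem:dec}, every node $j$ edges above the leaves is $(\gamma^{\lceil j/2\rceil}\epsilon_V+2j\delta,\ m^{q^j})$-accurate. The root has $j=2D$ and $E$ visits. Choose
\[
\eta=\frac1{2(q^{2D}+1)},\qquad m=\lfloor E^{2\eta}\rfloor\ge E^{2\eta}/2 .
\]
This $m$ meets the requirements of Section \ref{app:pre} for all large $E$, and $m^{q^{2D}}/E\le1/m\le\delta$. Therefore
\[
\big|\hat V(z_0)-V^*(z_0)\big|=\frac{|S_{z_0}(E)|}{E}\le\gamma^D\epsilon_V+(4D+1)\delta\le\gamma^D\epsilon_V+(8D+2)E^{-\eta/p}.
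\]
By Lemma \ref{lem:good}, this fails with probability at most $2E^{2D+1}\exp(-\theta E^\eta/2)$, which is at most $C\exp(-\theta E^\eta/4)$ for a suitable $C$. Enlarging $C$ covers the finitely many remaining $E$. Undoing the rescaling changes only the factor $8D+2$. This proves Theorem \ref{thm}, with $\gamma_0=\eta/p$. \hfill$\square$

\section{Alternative Readings of the Theorem}\label{app:counter}

This appendix is not used in the proof of Theorem \ref{thm}. Both instances below are P-BAMDPs with a single world model, so the belief is constant and the penalty vanishes. Their rewards lie in $[-1,0]$, and $V=V^*=0$ at every state. Attaching irrelevant uniform labels to states and actions makes all draws distinct almost surely. We again use the pre-drawn lists.

\begin{proof}[Proof of Proposition \ref{prop:eta}]
Let $\pi$ be uniform on $[0,1]$. At the root, action $a$ earns $-a^{1/p}$, and all later rewards are zero. Assumption \ref{as:reg} holds with $\theta=1$. The root uses at most its first $\lfloor2E^\alpha\rfloor$ actions. Each independently exceeds $\Delta^p$ with probability $1-\Delta^p$. If all of them do, every return of the root is below $-\Delta$.
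\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
At the root, $\pi$ draws an \emph{optimal} action with probability $1/2$, and an action of \emph{type $j$} with probability $2^{-j-1}$ for each $j\ge1$. An action of type $j$ earns $-1/j$, after which all rewards are zero. An optimal action earns $0$ and leads to the root state of the previous instance, with $p=8$. Assumption \ref{as:reg} holds with $\theta=1/2$ and $p=8$.

Let $E$ be large and $\ell=\lceil\log E\rceil$. Condition on the first root action having type $k$, which has probability $2^{-k-1}$. With conditional probability at least $1-E2^{-k}-E/\ell!\ge1/2$, both of the following hold.
\begin{itemize}
\item[(i)] No root action has type greater than $k$.
\item[(ii)] For each optimal root action, among the first $k$ actions at each of its first $k$ children, fewer than $\ell$ in total lie in $[0,k^{-2}]$.
\end{itemize}
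Indeed, (ii) fails for a given root action with probability at most $\binom{k^2}{\ell}k^{-2\ell}\le1/\ell!$.

Assume (i) and (ii), and consider an optimal root action with exactly $k$ visits. By Eq.~(\ref{eq:counts}), whose proof uses only the rule at random nodes, each of its children has at most $2k^{1-\beta}$ visits. So all but $1+2\ell k^{1-\beta}\le k/2$ of its returns are untruncated and use a second action greater than $k^{-2}$. These returns are at most $-\gamma k^{-1/4}$, and the others are at most $0$. Since $\log E\le k^{1/3}$, its score is at most
\[
-\tfrac{\gamma}{2}k^{-1/4}+ck^{-1/3}<-1/k .
\]
The first root action always has score at least $-1/k$. Hence no optimal root action is visited more than $k$ times, and together they receive at most $2E^\alpha k\le E/2$ visits. By (i), every other visit to the root returns at most $-1/k$. Thus $\hat V(z_0)\le-1/(2k)$.
\end{proof}

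\end{document}
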